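# The Critical Count Rate for Counting RC-Filtered Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rectangular current pulses arrive at Poisson times, pass through an RC circuit, and are sampled regularly. We ask how well any method can determine the number of pulses that arrive during $T$ sampling periods. The rate is $\lambda$ pulses per period, the durations are uniform on $(0,L)$, and the amplitudes are independent with a bounded, almost everywhere continuous density. When $L$ and $T/L$ are large, the answer changes at the root $\lambda_c=0.1376\ldots$ of $2\lambda(1+2e^{2\lambda})=1$. Above $\lambda_c$, the least mean square error is of order $T$ even without noise, which is the order obtained by ignoring the data. Below $\lambda_c$, it is of order $T/L$, provided that the noise level is at most $\exp(-C\log L\log T)$ and that either the record contains the end of every pulse or $T\ge L^2$.

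**Index Terms**—Deconvolution, lower bounds, model selection, percolation, pile-up.

## I. INTRODUCTION

The first task of a radiation detector is to count particles. Each particle produces a current pulse, the pulses are filtered and sampled, and at high rates they overlap. Andrieu, Barat, and Doucet [2] treated counting as Bayesian model selection. In their model, a current of unknown amplitude, starting time, and duration drives an RC circuit. They built a reversible jump sampler for the posterior distribution of the number $k$ of pulses and studied its convergence. Overlap at high intensity was one of their motivations. Convergence of a sampler, however, leaves open how much the data say about $k$.

Later work gives conditions under which pulses can be recovered or counted. Dragotti, Vetterli, and Blu [5] reconstruct a piecewise constant signal from the samples of an RC circuit when its jumps are well separated. Seelamantula and Unser [16] use several channels and allow one impulse per period. A Poisson input violates such separation conditions at a positive fraction of its jumps. Sepulcre, Trigano, and Ritov [17] give guarantees for count rate estimation by sparse regression. Sarangi *et al.* [15] obtain exact counts for spikes of a common amplitude on a grid. Other authors estimate the distribution of the marks, from busy and idle periods [12] or from regular samples [7]. To our knowledge, no sharp limit on the count rate was known for determining $k$ in the model of [2].

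We find this limit for pulses that are long compared with the sampling period. Since a pulse has three parameters, one might expect three samples per pulse to suffice. The critical number is in fact $1/\lambda_c\approx7.27$. With fewer samples per pulse, noiseless data reduce the variance of $k$ by at most a constant factor. With more, noiseless data reduce it by a factor of order $L$, although about $\lambda L/2$ currents flow at once.

The limit is the percolation threshold of a small-world graph, of the kind studied in [11]. Its edges join neighboring jumps and the two jumps of each pulse. Below the threshold, its components appear in the data as subsets with zero sum. This step uses the filter of [5] and the principle, familiar from verification decoding [9], that generic values do not cancel by accident. Above the threshold, a pulse can be split in two, as in the split moves of [14], and the change in the data can be canceled by an electrical flow through other pulses. We turn this into a lower bound by sprinkling [1] and by an integration by parts related to the van Trees inequality [6]. Perturbation arguments for fluctuation lower bounds are developed in [4], and a transition in the detectability of a missing point is proved for perturbed lattices in [13].

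Section II sets up the problem. Section III introduces the graph and a counting algorithm. The results are stated in Section IV and interpreted in Section V, and Section VI lists what remains open. Appendix A collects notation and standard facts, and Appendices B–D contain the proofs.

## II. PULSE COUNTING PROBLEM

### A. Model of the Observations

The sampling period is the unit of time, and $T>L\ge2$ are integers. The pulses $(t_j,\tau_j,a_j)_{j=1,\dots,k}$ form a Poisson process on $(0,T)\times(0,L)\times\mathbb R$ with intensity
$$\lambda\,dt\,\frac{d\tau}{L}\,f(a)\,da .$$
Throughout, $f$ is a bounded probability density that is continuous almost everywhere. It may be Gaussian, or supported on an interval of positive amplitudes.

Let $\kappa>0$ be the time constant of the circuit, $q=e^{-1/\kappa}$, and $g(t)=(1-q^t)\mathbb 1_{\{t>0\}}$. We observe
$$y_i=\sum_{j=1}^k a_j\,[g(i-t_j)-g(i-t_j-\tau_j)]+\sigma\xi_i,\qquad 1\le i\le N,\tag{1}$$
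where the $\xi_i$ are independent standard Gaussian variables and $\sigma\ge0$. The record is *complete* if $N=T+L+1$. It is *truncated* if $N=T-1$, as in [2].

The response in (1) is that of [2]. The laws of the times and durations are those of its prior, and $k$ is Poisson without truncation. The amplitudes are independent, as in the simulations of [2], whereas its inference uses a $g$-prior.

### B. Detection Aims

An estimator $\hat k$ is any function of $\mathbf y=(y_1,\dots,y_N)$, possibly randomized, and it may use all the parameters of the model. We study
$$R=\inf_{\hat k}\mathbb E(\hat k-k)^2=\mathbb E\operatorname{Var}(k\mid\mathbf y).$$
The constant estimator $\lambda T$ gives $R\le\lambda T$. The letters $c,C,C_0$ denote positive constants that depend only on $\lambda,\kappa,f$ and may change from line to line.

## III. STRUCTURE OF THE SAMPLED SIGNAL

### A. Removal of the Filter

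Put $y_i=0$ for $i\le0$ and
$$\tilde d_i=\frac{y_i-(1+q)y_{i-1}+qy_{i-2}}{1-q}.$$
Let $\mathbf d$ be the same vector computed from the noiseless complete record. It determines that record recursively.

Call $(i-1,i]$ *cell* $i$. A jump at a time $t$ in this cell has *phase* $w=(1-q^{i-t})/(1-q)$. If $t$ is uniform in the cell, then $w$ has density
$$\psi(w)=\frac{\kappa(1-q)}{1-(1-q)w},\qquad 0<w<1,$$
which is bounded above and away from zero.

Substitution shows that the signal $g(\cdot-t)$ contributes $w$ to $d_i$, $1-w$ to $d_{i+1}$, and nothing elsewhere. Write $\mathbf e_i$ for the coordinate vectors and $\nabla_i=\mathbf e_i-\mathbf e_{i+1}$. A pulse of amplitude $a$ that starts in cell $i$ with phase $w$ and ends in cell $j$ with phase $w'$ therefore contributes
$$a(\mathbf e_{i+1}-\mathbf e_{j+1})+aw\,\nabla_i-aw'\,\nabla_j\tag{2}$$
to $\mathbf d$.

### B. Clusters

A cell is *occupied* if a pulse starts or ends in it. The *cell graph* has the occupied cells as vertices. It has an edge between any two consecutive occupied cells, and an edge between the two cells of each pulse. Its components are called *clusters*.

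A cluster $\Gamma$ has $k(\Gamma)$ pulses and *support* $S(\Gamma)=\Gamma\cup(\Gamma+1)$. Distinct clusters have disjoint supports. By (2), the entries of $\mathbf d$ sum to zero on each support.

Let $b(S)$ be the number of maximal intervals of a set $S$ of integers. Let $I(\Gamma)$ be the multigraph whose vertices are the maximal intervals of $S(\Gamma)$ and whose edges are the pulses of $\Gamma$. It is connected, so
$$k(\Gamma)\ge b(S(\Gamma))-1,\quad\text{with equality if and only if } I(\Gamma)\text{ is a tree}.\tag{3}$$
The pulses of a tree can thus be counted from its support, without estimating any of them.

### C. Counting Algorithm

Fix an integer $K\ge1$. Call a cluster *visible* if its support lies in $[1,N]$ and has at most $K$ elements. Put
$$k^*=\sum_{\Gamma\text{ visible}}[b(S(\Gamma))-1],\qquad\Delta=k-k^*.$$
The number $\mathbb E\Delta$ depends only on $\lambda,L,T,N,K$, and we treat it as a precomputed constant.

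**Zero-sum counting algorithm**

1. List the nonempty sets $S\subset\{1,\dots,N\}$ with $|S|\le K$ and $|\sum_{i\in S}\tilde d_i|\le T^{-8K}$.
2. Sum $b(S)-1$ over the listed sets that are minimal for inclusion. Let $\tilde k$ be the smaller of this sum and $N$.
3. Return $\hat k_K=\tilde k+\mathbb E\Delta$. ∎

This takes $T^{O(K)}$ arithmetic operations.

## IV. THE CRITICAL COUNT RATE

Let $\lambda_c=0.1376\ldots$ be the positive root of
$$2\lambda\,(1+2e^{2\lambda})=1.\tag{4}$$
The left side is a reproduction number. For large $L$, a given jump shares its cell with $2\lambda$ other jumps on average, and the string of occupied cells on each side holds $2\lambda e^{2\lambda}$ more. Each of these jumps leads to the far end of its own pulse.

**Theorem 1:** Let $\lambda>\lambda_c$. There exist $c,C,C_0$ such that the following holds for $L\ge C_0$, $T\ge C_0L$, every $\sigma\ge0$, and either record. For every estimator $\hat k$ and every $r\ge0$,
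$$\Pr(|\hat k-k|\le r)\le\frac{C(r+1)}{\sqrt T}+e^{-cT/L}.\tag{5}$$
Moreover, $R\ge cT$.

*Proof:* See Appendix C.

The next theorem shows that $\lambda_c$ cannot be lowered.

**Theorem 2:** Let $\lambda<\lambda_c$, $K\ge1$, and $\sigma\le T^{-9K}$. For the complete record,
$$\mathbb E(\hat k_K-k)^2\le C\Big(\frac TL+Te^{-cK}\Big).$$
For the truncated record, the same bound holds with an additional term $CL$.

*Proof:* See Appendix D.

The term $T/L$ cannot be reduced either.

**Proposition 1:** For every $\lambda>0$, every $\sigma\ge0$, and either record, $R\ge cT/L$.

*Proof:* See Appendix C.

Taking $K$ to be a large multiple of $\log L$ in Theorem 2 gives the order of $R$ on both sides of the threshold.

**Corollary 1:** Let $\lambda\ne\lambda_c$, $L\ge C_0$, and $0\le\sigma\le\exp(-C_0\log L\log T)$. Assume $T\ge C_0L$ for the complete record, or $T\ge L^2$ for the truncated record. Then
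$$R\asymp\begin{cases}T/L,&\lambda<\lambda_c,\\ T,&\lambda>\lambda_c.\end{cases}$$

*Remark 1:* Take a complete noiseless record, fix a large ratio $T/L$, and let $T\to\infty$. Below $\lambda_c$, the mean square error stays bounded while the number of pulses tends to infinity. Above $\lambda_c$, it is proportional to the expected number of pulses.

*Remark 2:* Let $\lambda<\lambda_c$, and let $L$ and $T/L$ be large. A fixed $K$ already brings the error below any prescribed fraction of the prior variance $\lambda T$. This requires only polynomial time and polynomially small noise.

## V. APPLICATION TO RADIATION MEASUREMENTS

Theorem 1 applies to any procedure run on data from (1), whatever prior it uses. In particular, it applies to the model order selected by the method of [2], even if the sampler has converged exactly. For $\lambda>\lambda_c$, large $L$, and $T\ge L^2$, that order is correct with probability $O(T^{-1/2})$. The guess $\lfloor\lambda T\rfloor$ already succeeds with a probability of this order. Lower electronic noise cannot remove the obstruction.

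At the 10 MHz sampling frequency of [2], $\lambda_c$ corresponds to $1.376\times10^6$ pulses per second. The transition concerns long pulses. The experiments of [2] use $L=2$, and there Proposition 1 gives $R\asymp T$ at every rate, with a constant that depends on the rate.

## VI. CONCLUSIONS

For long rectangular pulses and vanishing noise, (4) separates the rates at which the count can be determined far more accurately than its Poisson fluctuations from those at which it cannot. Two questions remain open. We do not treat $\lambda=\lambda_c$. We also do not know how far the severe noise condition of Theorem 2 can be relaxed. The lower bounds need no condition on the noise.

## APPENDIX A
## NOTATION AND STANDARD RESULTS

We write $\theta^+=\max(\theta,0)$, $\|\cdot\|$ for the Euclidean norm, and $u\asymp v$ for $cv\le u\le Cv$.

A pair of cells $(i,j)$ is *regular* if $1\le i<j\le T$ and $j-i<L$. The number of pulses on a regular pair is Poisson with mean $\lambda/L$. The amplitude and the two phases of each such pulse are independent, with densities $f,\psi,\psi$. For any pair of cells the mean is at most $\lambda/L$, and it is at most $\lambda/(2L)$ if $j-i\in\{0,L\}$. In these two cases the jump times are uniform on a triangle instead of a square.

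We use the following results.

- *Mecke formula and Poincaré inequality* [8, Chs. 4 and 18]. Let $\Pi$ be a Poisson process with finite intensity $\Lambda$. For nonnegative $G$ and square-integrable $F$,
$$\mathbb E\sum_{x\in\Pi}G(x,\Pi)=\int\mathbb E\,G(x,\Pi+\delta_x)\,\Lambda(dx),$$
$$\operatorname{Var}F(\Pi)\le\int\mathbb E[F(\Pi+\delta_x)-F(\Pi)]^2\,\Lambda(dx).$$
- *Thomson's principle and Kirchhoff's formula* [10, Chs. 2 and 4]. In a finite network with conductances $c_e$, the effective resistance $\operatorname{Res}$ between two vertices is the minimum of $\sum_e\phi_e^2/c_e$ over unit flows $\phi$ between them. It is infinite if they are not connected. A maximal spanning forest drawn with probability proportional to the product of its conductances contains the edge $e$ with probability $c_e\operatorname{Res}(e)$.
- *Survival* [3, Ch. V]. A branching process with finitely many types, whose mean matrix has positive entries and Perron root larger than one, survives with positive probability from each type.

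## APPENDIX B
## SIZE OF THE CLUSTERS

Both theorems rest on a comparison with a branching random walk. Put $\mu=2\lambda$. Individuals sit at cells and are either *far* or *near*.

- Every individual has a Poisson($\mu$) number of far children. Each is displaced by an independent copy of $J$, where $\Pr(J=j)=1/(2L)$ for $|j|<L$ and $\Pr(J=j)=1/(4L)$ for $|j|=L$.
- A far individual also has two near children, one in each adjacent cell.
- A near individual with at least one far child has one near child, in the adjacent cell away from its parent. Otherwise it has none.

The genealogy is independent of the displacements, and its law does not depend on $L$. Its mean matrix is
$$\mathbf M=\begin{pmatrix}\mu&2\\ \mu&1-e^{-\mu}\end{pmatrix},\qquad \det(\mathbf I-\mathbf M)=e^{-\mu}\,[1-\mu(1+2e^\mu)].$$
Since $M_{22}<1$, the Perron root is less than one for $\lambda<\lambda_c$ and larger than one for $\lambda>\lambda_c$.

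To *probe* a cell $i$ is to reveal all pulses with a jump in it that have not yet been revealed. Given the past, the numbers of these pulses whose other jump is in cell $i+j$ are independent Poisson variables with means at most $\mu\Pr(J=j)$. They can therefore be generated by thinning the far children of an individual at $i$.

**Lemma 1:** Let $\lambda<\lambda_c$. Add an independent pulse $x$ drawn from the normalized intensity, and let $\Gamma_x$ be its cluster. There is a random variable $\nu\ge2$, independent of $x$, with $\Pr(\nu>n)\le Ce^{-cn}$, such that:

1. $\Gamma_x$ has at most $\nu$ cells and $\nu$ pulses, and lies within distance $\nu L$ of the starting cell of $x$;
2. $\Pr(I(\Gamma_x)\text{ is not a tree}\mid\nu)\le2\nu^3/L$.

*Proof:* Start the walk with two far individuals at the two cells of $x$, and let $\nu$ be its total size. Weight the types by a positive right Perron eigenvector and generate offspring one individual at a time. The total weight of the waiting individuals has increments with conditional mean at most $-c$ and bounded exponential moments. Chernoff's bound gives the tail of $\nu$.

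Now explore the configuration with a queue that initially holds the two roots, always serving far individuals first. Discard an individual whose cell has already been probed. Otherwise probe its cell, queue the far children retained by the thinning, and queue the near children if the cell is occupied.

When a near individual is served, both cells of $x$ and of every revealed pulse have been probed. Its cell, if new, is thus occupied only if it has a retained far child. The required near child then exists.

When the queue is empty, we have probed both neighbors of every occupied probed cell and both cells of every revealed pulse. Hence all of $\Gamma_x$ has been found, which proves part 1.

The two roots and the retained far children are $k(\Gamma_x)+1$ far individuals located in $\Gamma_x$. Also $|S(\Gamma_x)|\le2\nu$. If all far individuals are at mutual distance at least $2\nu$, these $k(\Gamma_x)+1$ individuals lie in different intervals of the support, and $I(\Gamma_x)$ is a tree by (3).

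Given the genealogy, the difference between the positions of two far individuals contains an independent displacement whose atoms are at most $1/L$. This is either a copy of $J$ or the offset between the cells of $x$. Each of the at most $\nu^2/2$ pairs is therefore closer than $2\nu$ with probability at most $4\nu/L$. This proves part 2. ∎

**Lemma 2:** Let $\lambda_1>\lambda_c$. There is $\vartheta>0$, depending only on $\lambda_1$, such that the following holds for every integer $H\ge1$ and all sufficiently large $L$. Place independent Poisson($\lambda_1/L$) numbers of pulses on the regular pairs of an interval of cells in $[1,T]$. Any cell with at least $HL$ cells of the interval on each side belongs, with probability at least $\vartheta$, to a cluster of at least $H$ cells.

*Proof:* Start the walk with $\mu=2\lambda_1$ from a near individual at the given cell, directed to the right. Let $2\vartheta$ be its survival probability. Generations $0,\dots,H$ stay inside the interval. As $L\to\infty$, with probability tending to one, their positions are distinct and none of their displacements equals $\pm L$.

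Explore only generations $0,\dots,H-1$. On the event just described, nobody is discarded. Nobody is thinned either, because the two Poisson means agree on unrevealed regular pairs. If generation $H$ is nonempty, the ancestors of one of its members sit in $H$ distinct occupied cells of one cluster. ∎

## APPENDIX C
## PROOFS OF THEOREM 1 AND PROPOSITION 1

We give the observer extra information, after which $k$ is a known number plus a sum of $n$ hidden fair bits. Lemma 3 shows that the remaining data cannot locate this sum to better than order $\sqrt n$. Lemma 4 and Proposition 2 supply the flows that hide the bits, and they are where $\lambda>\lambda_c$ is used. Proposition 3 constructs the extra information, with $n$ of order $T$.

For $\delta>0$, let $\rho(z)=\delta^{-1}\cos^2(\pi z/2\delta)\mathbb 1_{\{|z|<\delta\}}$. This is a $C^1$ density whose score $\rho'/\rho$ has mean zero and variance $\pi^2/\delta^2$.

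**Lemma 3:** Let $\theta_1,\dots,\theta_n$ be uniform on $(-1,1)$, let $\varepsilon_1,\dots,\varepsilon_n$ be uniform signs, and let the coordinates of a finite vector $\mathbf Z$ have density $\rho$, all independently. For fixed vectors with $\|\boldsymbol\phi_m\|\le B_1$, put
$$\mathbf X=\mathbf Z+\sum_m\varepsilon_m\theta_m^+\boldsymbol\phi_m,\qquad Y=\sum_m\mathbb 1_{\{\theta_m>0\}}.$$
Then, for every integer-valued measurable $h$,
$$\Pr(Y=h(\mathbf X))\le\frac{4(2+\pi B_1/\delta)}{\sqrt n}+e^{-n/8}.$$

*Proof:* Given the signs, $(\boldsymbol\theta,\mathbf X)$ has density
$$P(\boldsymbol\theta,\mathbf x)=2^{-n}\rho^{\otimes}\Big(\mathbf x-\sum_m\varepsilon_m\theta_m^+\boldsymbol\phi_m\Big),$$
where $\rho^\otimes$ is the product density. The function $P$ is Lipschitz in $\boldsymbol\theta$, and its derivatives vanish almost everywhere on $\{P=0\}$. Define
$$U_m=\frac{\partial_{\theta_m}[(1-\theta_m^2)P]}{P}=-2\theta_m-\varepsilon_m(1-\theta_m^2)\mathbb 1_{\{\theta_m>0\}}\langle\boldsymbol\phi_m,\mathbf s\rangle,$$
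where $\mathbf s$ is the vector of the scores of the coordinates of $\mathbf Z$. The signs are independent of $(\boldsymbol\theta,\mathbf Z)$, so the last terms are orthogonal for different $m$. Therefore
$$\mathbb E\Big|\sum_mU_m\Big|\le(2+\pi B_1/\delta)\sqrt n.\tag{6}$$

Let $F=\mathbb 1_{\{Y>h(\mathbf X)\}}$, and let $Y_{-m}$ be $Y$ without its $m$th term. Fix $\mathbf x$, the signs, and all $\theta_l$ with $l\ne m$. As a function of $\theta_m$, $F$ is constant on each side of zero and jumps there by $\mathbb 1_{\{Y_{-m}=h(\mathbf x)\}}$. Hence
$$\int_{-1}^1F\,\partial_{\theta_m}[(1-\theta_m^2)P]\,d\theta_m=-\mathbb 1_{\{Y_{-m}=h(\mathbf x)\}}\,P|_{\theta_m=0}=-\int_{-1}^0\mathbb 1_{\{Y=h(\mathbf x)\}}P\,d\theta_m .$$
The last equality holds because $P$ does not depend on $\theta_m$ in $(-1,0]$. Integrating over the other variables and summing over $m$ gives
$$\mathbb E\big[(n-Y)\mathbb 1_{\{Y=h(\mathbf X)\}}\big]=-\mathbb E\Big[F\sum_mU_m\Big].$$
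The result follows from (6) and Hoeffding's bound $\Pr(n-Y<n/4)\le e^{-n/8}$. ∎

**Lemma 4:** Consider a finite network on $V$ with conductance $B>1$ on an edge set $E_1$ and conductance one on a disjoint edge set $E_2$. If $(V,E_1)$ has $n_1$ components, then
$$\sum_{e\in E_2}\operatorname{Res}(e)\le n_1+\frac{|E_1|+|E_2|}{\log_2B}.$$

*Proof:* By Kirchhoff's formula, the sum equals $\mathbb E|F\cap E_2|$, where the maximal spanning forest $F$ has probability proportional to $B^{-|F\cap E_2|}$. Extending a maximal forest of $E_1$ gives a forest with at most $n_1$ edges of $E_2$. Thus $\Pr(F)\le B^{\,n_1-|F\cap E_2|}$. The entropy of $F$ is consequently at least $(\mathbb E|F\cap E_2|-n_1)\log_2B$ bits. It is also at most $|E_1|+|E_2|$. ∎

### A. Adjustable Pulses

Choose $\eta>0$ with $\lambda_1=\lambda-5\eta>\lambda_c$. On a regular pair, the vector $\mathbf x=(a,aw,aw')$ has density
$$p(\mathbf x)=x_1^{-2}f(x_1)\,\psi(x_2/x_1)\,\psi(x_3/x_1),$$
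which is continuous almost everywhere. Put $p_\delta(\mathbf x)=\inf_{\|\mathbf z\|_\infty<3\delta}p(\mathbf x+\mathbf z)$. By monotone convergence, $\int p_\delta\to1$ as $\delta\to0$. Fix $\delta$ with $\int p_\delta\ge(\lambda_1+\eta)/(\lambda_1+2\eta)$.

An *adjustable* pulse has
$$\mathbf x=\mathbf x^\circ+\mathbf z+\mathbf z'.$$
Here $\mathbf x^\circ$ has density $p_\delta/\int p_\delta$, the coordinates of $\mathbf z$ have density $\rho$, and those of $\mathbf z'$ are uniform on $(-2\delta,2\delta)$, all independently. By the definition of $p_\delta$, the density of $\mathbf x$ is at most $p/\int p_\delta$.

On each regular pair, place two independent Poisson *layers* of adjustable pulses, with means $\lambda_1/L$ and $\eta/L$. Their total intensity is at most $(\lambda-3\eta)p/L$, so they can be realized as part of the original process.

Let $\mathbf Z$ collect the vectors $\mathbf z$ of both layers. By (2), its contribution to $\mathbf d$ is $\mathbf A\mathbf Z$. The matrix $\mathbf A$ has the three columns $\mathbf e_{i+1}-\mathbf e_{j+1}$, $\nabla_i$, $-\nabla_j$ for each adjustable pulse on $(i,j)$.

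The variables $\mathbf z'$ serve as masks. If a pulse of the first layer has a jump in cell $m$, select one such pulse without looking at its marks. Its contribution contains a term $\zeta_m\nabla_m$, where $\zeta_m$ is, up to sign, a coordinate of its $\mathbf z'$. Different cells use different variables. We shall use the following fact.

*Masking property:* Let $|D|\le\delta$, and let $\zeta_m$ be independent of the variables that determine $D$. Given those variables, the event $|\zeta_m+D|<\delta$ has probability $1/2$, and on this event $\zeta_m+D$ is uniform on $(-\delta,\delta)$. Learning that the event occurred, together with the value of $\zeta_m+D$, thus leaves the law of those variables unchanged.

Put $\ell=\lfloor L/3\rfloor$, so that $2\ell<L\le5\ell$. Call a pair $(i,m)$ with $\ell<m\le T-\ell$ and $1\le m-i\le\ell$ *good* if the first layer occupies both cells and
$$\mathbf A\boldsymbol\phi=\mathbf e_{i+1}-\mathbf e_{m+1}\quad\text{for some }\boldsymbol\phi\text{ with }\|\boldsymbol\phi\|^2\le B.$$
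This depends only on the cells of the adjustable pulses.

**Proposition 2:** There is a constant $B$ such that, for $L\ge C_0$ and $T\ge C_0L$, there are at least $cTL$ good pairs with probability at least $1-e^{-cT/L}$.

*Proof:* Take $\vartheta$ from Lemma 2, and choose $H$ and $B$ so large that
$$\frac{10}\eta\Big(\frac1H+\frac{1+\lambda}{\log_2B}\Big)\le\frac{\vartheta^2}{16}.\tag{7}$$
The interval $(\ell,T-\ell]$ contains at least $cT/L$ disjoint windows of $W=20H\ell$ cells. In each window we use only adjustable pulses with both cells in that window, so different windows are independent.

Fix a window. Let $V$ be the union of the first-layer clusters with at least $H$ cells, and let $E_1$ be their edges in the cell graph. Then $(V,E_1)$ has at most $W/H$ components.

Divide the window into $20H$ blocks of $\ell$ cells. Let $\mathcal P$ be the set of pairs $i<m$ of cells of $V$ in a common block. By Lemma 2, each of the $10H$ middle blocks has on average at least $\vartheta\ell$ cells in $V$. For large $L$, Jensen's inequality gives
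$$\mathbb E|\mathcal P|\ge5H(\vartheta^2\ell^2-\ell)\ge\vartheta^2W\ell/8.\tag{8}$$

Let $E_2$ consist of the second-layer pulses on pairs of $\mathcal P$, and assign conductances as in Lemma 4. We have $\mathbb E(|E_1|+|E_2|)\le(1+\lambda)W$. Adding a unit edge between two vertices leaves a resistance above $1/2$ exactly when the previous resistance was above one. The Mecke formula, applied given the first layer, and Lemma 4 yield
$$\frac\eta L\,\mathbb E\#\{(i,m)\in\mathcal P:\operatorname{Res}(i,m)>1\}=\mathbb E\#\{e\in E_2:\operatorname{Res}(e)>\tfrac12\}\le2W\Big(\frac1H+\frac{1+\lambda}{\log_2B}\Big).$$
By (7) and (8), on average at least $\vartheta^2W\ell/16$ pairs of $\mathcal P$ have resistance at most one.

Each such pair is good. Indeed, Thomson's principle gives a unit flow between its cells with $\sum_e\phi_e^2\le B$. Associate the vector $\mathbf e_{j+1}$ with the cell $j$. The difference across a pulse edge is then a column of $\mathbf A$. The difference across consecutive occupied cells $j-1,j$ is $\nabla_j$, which is also a column up to sign. Distinct edges use distinct columns, so the flow gives the required $\boldsymbol\phi$.

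Each window contributes at most $W\ell$ pairs. Hoeffding's inequality over the windows completes the proof. ∎

### B. Hidden Splits

For each $m$ with $\ell<m\le T-\ell$, let $i$ range over $[m-\ell,m-1]$ and $j$ over $[m+1,m+\ell]$. Let $G_m$ consist of three independent Poisson families of pulses:

- on each pair $(i,m)$, with intensity $\eta p/L$;
- on each pair $(m,j)$, with intensity $\eta p/L$;
- on each pair $(i,j)$, with intensity $\eta p/(L\ell)$.

All these pairs are regular, and each family has mean size $\beta=\eta\ell/L\in[\eta/5,\eta/3]$. A given pair occurs in the third family for at most $\ell$ values of $m$. The $G_m$ together thus have intensity at most $3\eta p/L$ on every regular pair. Consequently, the original process is the superposition of the two layers, the $G_m$, and a Poisson remainder, all independent.

The density $f$ is bounded away from zero on some bounded interval $\mathcal J$. Choose a subinterval $\mathcal J_0$ and $\delta_1\in(0,1)$ such that $\mathcal J_0+[-\delta_1,\delta_1]\subset\mathcal J$ and $2\delta_1\sup_{a\in\mathcal J}|a|\le\delta$.

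Define a law $Q_m$ for $G_m$ as follows. Draw independently:

- cells $i,j$, uniform in their ranges;
- an amplitude $a$, uniform on $\mathcal J_0$;
- phases $w,w'$ with density $\psi$, and phases $u,u'$ uniform on $(0,\delta_1)$;
- $\theta_m$ uniform on $(-1,1)$, and a uniform sign $\varepsilon_m$.

If $\theta_m\le0$, there is one pulse, of amplitude $a$, from cell $i$ at phase $w$ to cell $j$ at phase $w'$. If $\theta_m>0$, there are two pulses. The first has amplitude $a+\delta_1\varepsilon_m\theta_m$ and runs from cell $i$ at phase $w$ to cell $m$ at phase $u$. The second has amplitude $a$ and runs from cell $m$ at phase $u'$ to cell $j$ at phase $w'$.

Under the true law of $G_m$, these two patterns have probabilities $\beta e^{-3\beta}$ and $\beta^2e^{-3\beta}$, with $i,j$ uniform. In each pattern, the amplitudes and phases under $Q_m$ have a bounded density with respect to their true law. Hence the law of $G_m$ is at least $\gamma Q_m$, for a constant $\gamma>0$ independent of $m,L,T$. We may therefore declare $m$ *active* with probability $\gamma$ and draw $G_m$ from $Q_m$. Otherwise we draw it from the residual law.

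By (2), an active $G_m$ contributes to $\mathbf d$ the vector of the unsplit pulse plus
$$\delta_1\varepsilon_m\theta_m^+\,(\mathbf e_{i+1}-\mathbf e_{m+1}+w\nabla_i)+D_m\nabla_m,\tag{9}$$
where
$$D_m=\mathbb 1_{\{\theta_m>0\}}\,[au'-(a+\delta_1\varepsilon_m\theta_m)u],\qquad|D_m|\le\delta.$$
Call $m$ *useful* if it is active, its pair $(i,m)$ is good, and $|\zeta_m+D_m|<\delta$. Let $n$ be the number of useful cells.

**Proposition 3:** For $L\ge C_0$ and $T\ge C_0L$, we have $\Pr(n<cT)\le e^{-cT/L}$. Moreover, there is a $\sigma$-field $\mathcal F$, which determines the useful cells, such that
$$\mathbf d=\mathbf d^\circ+\mathbf A\mathbf X,\qquad k=k^\circ+Y.$$
Here $\mathbf d^\circ,\mathbf A,k^\circ$ are $\mathcal F$-measurable. Given $\mathcal F$, the pair $(\mathbf X,Y)$ is as in Lemma 3 with $B_1=\sqrt B+1$.

*Proof:* Given the cells of the adjustable pulses, the cells $m$ are useful independently, with probabilities
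$$\frac{\gamma}{2\ell}\,\#\{i:(i,m)\text{ is good}\}.$$
On the event of Proposition 2, these sum to at least $cT$. Chernoff's bound gives the first claim.

Let $\mathcal F$ record the set of useful cells and all the variables of the construction, with two exceptions. It omits $\mathbf Z$. For each useful $m$, it records only $\zeta_m+D_m$ in place of $(\theta_m,\varepsilon_m,u,u',\zeta_m)$. Apply the masking property to each useful cell. Given $\mathcal F$, the vector $\mathbf Z$ and the variables $\theta_m,\varepsilon_m$ of the useful cells are then still independent, with their original laws.

For a useful $m$, the pair $(i,m)$ is good, and $\nabla_i$ is a column of $\mathbf A$ up to sign. There is thus an $\mathcal F$-measurable $\boldsymbol\phi_m$ with
$$\mathbf A\boldsymbol\phi_m=\delta_1(\mathbf e_{i+1}-\mathbf e_{m+1}+w\nabla_i),\qquad\|\boldsymbol\phi_m\|\le\sqrt B+1.$$
The last term of (9) combines with $\zeta_m\nabla_m$ to give a known vector. The unknown part of $\mathbf d$ is therefore $\mathbf A(\mathbf Z+\sum_m\varepsilon_m\theta_m^+\boldsymbol\phi_m)$, the sum being over the useful cells. Finally, a useful $G_m$ has $1+\mathbb 1_{\{\theta_m>0\}}$ pulses, and the number of all other pulses is known. ∎

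*Proof of Theorem 1:* Condition on $\mathcal F$, on the noise, and on any randomization of the estimator. Then $\hat k$ is a function of $\mathbf X$. At most $2r+1$ integers lie within distance $r$ of it. On the event $n\ge cT$, Lemma 3 bounds the conditional probability of $|\hat k-k|\le r$ by $C(r+1)/\sqrt T$. Proposition 3 now gives (5).

Take $r$ to be a small multiple of $\sqrt T$ and enlarge $C_0$, so that the right side of (5) is at most $1/2$. Then $R\ge r^2/2$. ∎

*Proof of Proposition 1:* Let $\lambda>0$ be arbitrary, and choose $\delta$ with $\int p_\delta\ge1/2$. Use a single layer of adjustable pulses, with mean $\lambda/(2L)$ on each regular pair. Every cell $m\le T$ belongs to at least $L-1$ regular pairs, so this layer occupies it with probability at least $c$.

Consider the pulses that start and end in cell $m$ and satisfy $|a(w-w')|\le\delta$. Their number is Poisson with mean $\alpha/L$ for a constant $\alpha>0$, and each contributes $a(w-w')\nabla_m$. Write their total contribution as $D_m\nabla_m$. Now call $m$ useful if the layer occupies it, it contains at most one such pulse, and $|\zeta_m+D_m|<\delta$. The expected number of useful cells is at least $cT$.

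Reveal the useful cells, their values of $\zeta_m+D_m$, and everything except their variables $\zeta_m$ and their short pulses of the above kind. This determines $\mathbf y$. By the masking property, the numbers of these pulses in the useful cells remain independent Bernoulli variables with parameter $\alpha/(L+\alpha)$. Each has variance at least $c/L$, so $R\ge cT/L$. ∎

## APPENDIX D
## PROOF OF THEOREM 2

Lemma 5 shows that the algorithm finds the visible clusters. Lemma 6 bounds the fluctuation of the number of pulses that it misses.

**Lemma 5:** If $\sigma\le T^{-9K}$, then $\mathbb E(\tilde k-k^*)^2\le C$.

*Proof:* Condition on the cells of all pulses. Call $S\subset\{1,\dots,N\}$ *closed* if, for each pulse with cells $i,j$, the indicator $\mathbb 1_S$ is constant on $\{i,i+1,j,j+1\}$. Equivalently, $S$ is a union of supports and of indices outside all supports. For such a set, $\sum_{i\in S}d_i=0$.

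If $S$ is not closed, then by (2) some pulse contributes
$$a\,(\alpha_0+\alpha_1w+\alpha_2w')$$
to the sum, with $\alpha_0,\alpha_1,\alpha_2\in\{-1,0,1\}$ not all zero. The pair $(w,w')$ has a bounded density. The factor in parentheses therefore has modulus below $T^{-4K}$ with probability at most $CT^{-4K}$. The amplitude $a$ is independent of everything else and has a bounded density. It follows that
$$\Pr\Big(\Big|\sum_{i\in S}d_i\Big|\le2T^{-8K}\Big)\le CT^{-4K}.$$

For $|S|\le K$, the noise in $\sum_{i\in S}\tilde d_i$ is Gaussian with standard deviation at most $CK\sigma$. Its modulus exceeds $T^{-8K}$ with probability at most $2\exp(-cT^{2K}/K^2)\le CT^{-4K}$.

There are at most $(N+1)^K\le T^{2K}$ sets to consider. With probability at least $1-CT^{-2}$, the algorithm thus lists exactly the nonempty closed sets of size at most $K$. The minimal ones are the visible supports and the singletons outside all supports. A singleton contributes zero, so $\tilde k=k^*$. In every case, both numbers lie in $[0,N]$, and $N\le2T$. ∎

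**Lemma 6:** Let $\lambda<\lambda_c$. Then $\operatorname{Var}\Delta\le C(T/L+Te^{-cK})$ for the complete record. For the truncated record, the bound holds with an additional term $CL$.

*Proof:* Write $\Delta=\sum_\Gamma\Delta(\Gamma)$. Here $\Delta(\Gamma)=k(\Gamma)-b(S(\Gamma))+1$ for a visible cluster, and $\Delta(\Gamma)=k(\Gamma)$ otherwise. By (3), $0\le\Delta(\Gamma)\le k(\Gamma)$.

Add a pulse $x$ as in Lemma 1. Removing it again replaces $\Gamma_x$ by smaller clusters and changes no other cluster. The resulting change in $\Delta$ has modulus at most $k(\Gamma_x)\le\nu$.

We claim that the change is zero if $\Gamma_x$ is visible and $I(\Gamma_x)$ is a tree. Each of the smaller clusters $\Gamma'$ is then visible, and each interval of $S(\Gamma')$ lies in an interval of $S(\Gamma_x)$. A cycle in $I(\Gamma')$ would give a closed walk with distinct edges in $I(\Gamma_x)$, which is impossible. So $\Delta(\Gamma')=\Delta(\Gamma_x)=0$, as claimed.

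If $\Gamma_x$ is not visible, then either $2\nu>K$, or the record is truncated and $x$ starts after time $T-2\nu L$. The Poincaré inequality and Lemma 1 give
$$\operatorname{Var}\Delta\le\lambda T\;\mathbb E\Big[\nu^2\Big(\frac{2\nu^3}L+\mathbb 1_{\{2\nu>K\}}+\frac{2\nu L}T\Big)\Big],$$
where the last term is absent for the complete record. The exponential tail of $\nu$ gives the result. ∎

*Proof of Theorem 2:* We have $\hat k_K-k=(\tilde k-k^*)-(\Delta-\mathbb E\Delta)$. Apply Lemmas 5 and 6, and note that $T/L\ge1$. ∎
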